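\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\mean}{mean}
\def\qed{\rule{.08in}{.08in}}

\title{\LARGE \bf Subgradient-Push Is Nearly Minimax Optimal\\ in Nonpositive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient-push minimizes a sum of convex functions over time-varying directed graphs at the rate $O(1/\sqrt T)$. In Euclidean space, primal-dual methods reach $O(1/T)$ with the same $T$ communication rounds. This paper shows that their advantage disappears when the decision space may be curved. With proximal steps, subgradient-push extends to every Hadamard space with error $O(\sqrt{\tau\ln n/(\eta T)})$, regardless of dimension and curvature. Here $n$ is the number of agents, $\tau$ is the halving time of scalar push-sum, and $\eta$ is the smallest push-sum weight. Restarts replace $1/\eta$ by a logarithm. Conversely, on four-dimensional Hadamard manifolds every algorithm has worst-case error $\Omega(\sqrt{\tau/T})$, even with randomization, unlimited local computation, and messages of any prescribed length. The analysis also shows that nonpositive curvature slows any consensus process by a factor of at most $O(\ln n)$, and that this factor is attained.
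\end{abstract}

\section{Introduction}

Push-sum \cite{push} computes averages over directed graphs, and subgradient-push \cite{nedic} turns it into a method for distributed convex optimization. Lin and Liu \cite{linliu,linliu2} observed that the push-sum ratios follow a consensus process whose absolute probability sequence is the normalized vector of push-sum weights. They used this to show that subgradient-push has error $O(1/\sqrt T)$ after $T$ rounds, as the single-agent subgradient method does.

That result suggests two questions. The first concerns optimality. The single-agent lower bound counts subgradients, whereas the scarce resource in a network is communication. In Euclidean space, $O(1/\varepsilon)$ communication rounds suffice for accuracy $\varepsilon$, on fixed \cite{scaman,lan} and time-varying \cite{kovalev} graphs. This is tight for methods that obey a span condition \cite{arjevani,scaman,kovalev}. Is there a natural class of problems for which no algorithm does substantially better than subgradient-push?

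The second question concerns scope. Push-sum appears to need a vector space, since it adds vectors and divides them by weights. In the form given in \cite{linliu}, however, it only takes weighted means. These exist in every Hadamard space, that is, in every complete geodesic space of globally nonpositive curvature \cite{bh,sturm,bacak}. Examples include hyperbolic spaces, positive definite matrices with the affine-invariant metric, and spaces of phylogenetic trees. Does the algorithm still work there, and what does curvature cost?

For a single processor, splitting methods in Hadamard spaces converge \cite{bacak} and have curvature-free $O(1/\varepsilon^2)$ guarantees \cite{goodwin}. Consensus has been studied on manifolds of bounded curvature \cite{tron} and in Hadamard spaces \cite{grohs,bella}, and Ebner \cite{ebner} transferred the convergence of subdivision schemes from the line to Hadamard spaces. The closest distributed optimization results we know of \cite{chensun,sahinoglu} assume doubly stochastic weights and a manifold of bounded curvature. Negative curvature is also known to obstruct acceleration \cite{hamilton,cb1,cb2}. Those lower bounds count oracle queries, so they do not apply to agents that know their own functions completely.

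This paper answers both questions together. Subgradient-push works in every Hadamard space, and curvature adds only a factor $\ln n$ to its network constant. On this class of spaces its dependence on the number of rounds and on the mixing time is optimal among all algorithms. In particular, two agents may need $\Omega(1/\varepsilon^2)$ rounds on a smooth manifold of dimension four.

The difficulty in the upper bound is that a mean of means is not the mean with the product weights. No average is conserved, and the usual matrix product estimates do not apply. We replace them by a variance inequality for iterated means whose constant does not depend on the number of iterations. For the lower bound, we encode the pointer chasing problem \cite{nw} in a pair of geodesically convex sets.

\section{Subgradient-Push in Hadamard Spaces}

Let $\V=\{1,\ldots,n\}$, $n\ge2$, be the set of agents. Round $t$ is described by a column stochastic matrix $W(t)=[w_{ij}(t)]$ with positive diagonal. Agent $j$ can send to agent $i$ in that round if $w_{ij}(t)>0$. Define
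\begin{gather*}
y(t+1)=W(t)y(t),\qquad y(0)=\1,\\
s_{ij}(t)=\frac{w_{ij}(t)y_j(t)}{y_i(t+1)},\qquad \pi(t)=\frac{y(t)}{n}.
\end{gather*}
The matrix $S(t)=[s_{ij}(t)]$ is row stochastic. By \cite[Proposition 2]{linliu}, $\{\pi(t)\}$ is an absolute probability sequence for $\{S(t)\}$, meaning that
\begin{equation}\label{eq:aps}
\pi^\top(t+1)S(t)=\pi^\top(t).
\end{equation}
Put $\Phi(t,t')=S(t-1)\cdots S(t')$. For a row stochastic $P$, let
\[
\omega(P)=\min_{i,k}\sum_j\min\{P_{ij},P_{kj}\}.
\]
The Dobrushin coefficient $1-\omega(P)$ is half the largest $\ell_1$ distance between two rows. It is submultiplicative, and it equals the worst-case factor by which $P$ shrinks the spread $\max_ix_i-\min_ix_i$ of a real vector.

\begin{assumption}\label{as:net}
There are $\eta>0$ and an integer $\tau\ge1$ such that $y_i(t)\ge\eta$ and $\omega(\Phi(t+\tau,t))\ge1/2$ for all $i$ and $t$.
\end{assumption}

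Thus scalar push-sum halves its spread every $\tau$ rounds. The assumption holds for every uniformly strongly connected graph sequence whose positive weights are bounded away from zero \cite[Lemma 2, Proposition 1]{linliu}. Doubly stochastic weights give $\eta=1$.

A {\em Hadamard space} is a complete geodesic metric space $(\X,d)$ in which the midpoint $m$ of any $x,x'$ satisfies
\begin{equation}\label{eq:cat}
d^2(m,p)\le\tfrac12d^2(x,p)+\tfrac12d^2(x',p)-\tfrac14d^2(x,x')
\end{equation}
for all $p$. Complete simply connected Riemannian manifolds of nonpositive curvature, called Hadamard manifolds, are examples. Convexity always refers to geodesics. The distance to a nonempty closed convex set is convex, and so is the distance between two geodesics \cite[Chapter II.2]{bh}.

\begin{assumption}\label{as:f}
Agent $i$ holds a convex $G$-Lipschitz function $f_i:\X\to\R$. All agents start from a point $o$, and $f=\frac1n\sum_if_i$ has a minimizer $z^*$ with $d(o,z^*)\le R$.
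\end{assumption}

The algorithm has two ingredients. The first is a rule that assigns a point $\mean(s;z)$ to a stochastic vector $s$ and points $z=(z_j)$, using only those $z_j$ with $s_j>0$. We require
\begin{align}
\phi(\mean(s;z))&\le\textstyle\sum_js_j\phi(z_j),\label{eq:jensen}\\
d(\mean(s;z),\mean(s;z'))&\le\textstyle\sum_js_jd(z_j,z_j'),\label{eq:nonexp}
\end{align}
the former for every continuous convex $\phi$. The barycenter, which minimizes $\sum_js_jd^2(\cdot,z_j)$, qualifies \cite[Section 6]{sturm}. So does the cheaper rule that merges the points one at a time along geodesics in proportion to their weights, by convexity of $\phi$ and of the distance. The rule may vary with the agent and the round.

The second ingredient is a local step $z^+=J_i(z,\lambda)$ of size $\lambda>0$. We require, for some $\zeta\ge1$ and all $p\in\X$,
\begin{align}
d(z^+,z)&\le\lambda G,\label{eq:step1}\\
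d^2(z^+,p)&\le d^2(z,p)-2\lambda\big(f_i(z)-f_i(p)\big)+\zeta\lambda^2G^2.\label{eq:step2}
\end{align}
The Euclidean subgradient step has $\zeta=1$. So does the proximal step $z^+=\arg\min\{f_i+d^2(\cdot,z)/(2\lambda)\}$ in any Hadamard space. Indeed, strong convexity of the minimized function gives
\[
d^2(z^+,p)\le d^2(z,p)-d^2(z,z^+)-2\lambda\big(f_i(z^+)-f_i(p)\big),
\]
and both requirements follow from $f_i(z^+)\ge f_i(z)-Gd(z,z^+)$. If $\X$ is a closed convex set of diameter $D$ in a Hadamard manifold of curvature at least $-\kappa^2$, the projected Riemannian subgradient step has $\zeta=\kappa D\coth(\kappa D)$ \cite[Corollary 8]{zhangsra}.

With $z_i(0)=o$ and $S_i(t)$ the $i$th row of $S(t)$, the algorithm is
\begin{equation}\label{eq:alg}
\begin{aligned}
z_j^+(t)&=J_j\big(z_j(t),\alpha(t)/y_j(t)\big),\\
z_i(t+1)&=\mean\big(S_i(t);z^+(t)\big).
\end{aligned}
\end{equation}
Agent $j$ sends one point $z_j^+(t)$ and one number $w_{ij}(t)y_j(t)$. In Euclidean space with subgradient steps, \eqref{eq:alg} is exactly the algorithm of \cite{linliu}. The output $\hat z_i$ of agent $i$ is a mean of $z_i(0),\ldots,z_i(T-1)$ with weights proportional to $\alpha(t)$, which can be maintained by merging one point per round.

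We compare \eqref{eq:alg} with a much larger class of algorithms.

\begin{definition}
In a {\em $B$-bit algorithm}, the agents have distinct labels, shared randomness, and unlimited memory and computing power. Each knows $\X$, $o$, the whole sequence $\{W(t)\}$, and its own function. In each round it sends a string of $B$ bits to each out-neighbor. After $T$ rounds agent $i$ outputs a point $\hat z_i$.
\end{definition}

In the theorems, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $T\ge\tau\ge1$, and $G,R>0$.
\begin{itemize}
\item[1)] Under Assumptions \ref{as:net} and \ref{as:f}, in any Hadamard space, \eqref{eq:alg} with proximal steps and a suitable fixed stepsize gives, for every agent $i$,
\[
f(\hat z_i)-f(z^*)\le21\,GR\sqrt{\frac{\tau\ln n}{\eta T}}.
\]
\item[2)] There is a uniformly strongly connected network satisfying Assumption \ref{as:net} with $\eta=1$ and, for every $B$, a four-dimensional Hadamard manifold with the following property. For every $B$-bit algorithm and every agent $i$, some functions satisfying Assumption \ref{as:f} give, with probability at least $1/2$,
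\[
f(\hat z_i)-f(z^*)\ge c\,GR\sqrt{\frac{\tau}{T}}.
\]
\end{itemize}
\end{theorem}

On the network of part 2), the Euclidean methods of \cite{scaman,lan} have error $O(GR\tau/T)$ when local computation is free. Theorem \ref{thm:main} follows from two more general results. The first is the classical single-agent estimate with one constant changed.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:net} and \ref{as:f} hold, let $\alpha(t)$ be positive and non-increasing, and put $\Lambda=(\zeta+400\,\tau\ln n)/\eta$. Then \eqref{eq:alg} satisfies, for all $i$ and $T\ge1$,
\[
f(\hat z_i)-f(z^*)\le\frac{R^2+\Lambda G^2\sum_{t<T}\alpha^2(t)}{2\sum_{t<T}\alpha(t)}.
\]
For $\alpha(t)=R/(G\sqrt{\Lambda T})$ the bound equals $GR\sqrt{\Lambda/T}$.
\end{theorem}

The second applies to every network.

\begin{definition}
The first $T$ rounds {\em split into $N$ phases} if there are disjoint sets $\V_1,\V_2$ of at least $n/3$ agents each, and a partition of the rounds into $N$ intervals, such that nothing sent by one set during an interval can reach the other set before the last round of that interval.
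\end{definition}

One can always take $N=T$. On a fixed graph where the two sets are at distance at least $\Delta$ in both directions, one can take $N=\lceil T/\Delta\rceil$.

\begin{theorem}\label{thm:lower}
Suppose that the first $T$ rounds split into $N$ phases. For all $B\ge1$ and $G,R>0$ there is a four-dimensional Hadamard manifold, with curvature in $[-\kappa^2,0]$ and $\kappa R\le CN\ln(nTB)$, on which the following holds. For every $B$-bit algorithm and every agent $i$, some functions satisfying Assumption \ref{as:f} give
\[
f(\hat z_i)-f(z^*)\ge c\,GR/\sqrt N
\]
with probability at least $1/2$.
\end{theorem}

\begin{remark}
The message length is not a hidden restriction on precision. On this manifold, a point within distance $TR$ of $o$ is specified to accuracy $\delta R$ by $O(T\kappa R+\ln(1/\delta))$ bits, and $\kappa R$ grows only logarithmically in $B$. For large $B$, a message can therefore hold any prescribed number of points to any prescribed accuracy. Proximal steps and means are nonexpansive, so such rounding moves the output of \eqref{eq:alg} by at most $T\delta R$.
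\hfill$\Box$
\end{remark}

The weight $\eta$ can be exponentially small in $n$, but restarts make its cost logarithmic. Divide time into epochs of $L=\tau\lceil\log_2(4T/\eta)\rceil$ rounds. At the start of each epoch, every agent resets its weight to $1$ and takes one local step of size $\alpha$. It takes no other step in that epoch. Its output is an equally weighted mean of its points at the starts of the $E=\lfloor T/L\rfloor$ epochs.

\begin{theorem}\label{thm:restart}
Let Assumptions \ref{as:net} and \ref{as:f} hold, $T\ge L$, and $\Lambda'=\zeta+400\ln n$. With $\alpha=R/(G\sqrt{\Lambda'E})$, the restarted algorithm satisfies $f(\hat z_i)-f(z^*)\le2GR\sqrt{\Lambda'/E}$ for all $i$.
\end{theorem}

Hence the minimax error over all Hadamard spaces and all networks satisfying Assumption \ref{as:net} is $GR\sqrt{\tau/T}$, up to a factor $O(\sqrt{\ln n\,\ln(4T/\eta)})$.

The upper bounds rest on a general result about consensus. Let $\rad(z)=\inf_p\max_id(z_i,p)$.

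\begin{theorem}\label{thm:consensus}
Let $\{S(t)\}$ be any sequence of $n\times n$ row stochastic matrices, and let $z_i(t+1)=\mean(S_i(t);z(t))$ in a Hadamard space. Then, for all $t>t'$,
\[
\rad(z(t))^2\le\Big(1+\frac{\omega(\Phi(t,t'))}{24\ln n}\Big)^{-1}\rad(z(t'))^2.
\]
In particular, if the sequence produces consensus on $\R$ from every starting time and state, then it does so in every Hadamard space.
\end{theorem}

The logarithm cannot be removed from Theorem \ref{thm:upper} or Theorem \ref{thm:consensus}.

\begin{theorem}\label{thm:sharp}
For infinitely many $n$ and every integer $\tau\ge12\ln n$, there are a fixed symmetric $W$ satisfying Assumption \ref{as:net} with $\eta=1$ and a Hadamard space in which, with barycenters as means, the following hold.
\begin{itemize}
\item[1)] From some initial points, the consensus process needs at least $c\tau\ln n$ rounds to halve its radius.
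\item[2)] For $T\ge C\tau\ln n$ and every fixed stepsize, \eqref{eq:alg} with proximal steps has error at least $c\sqrt{\tau\ln n/T}$ on some problem with $G=R=1$.
\end{itemize}
\end{theorem}

\section{Analysis}

We first study the fusion step alone, then add the local steps, and finally prove the lower bound.

\subsection{Push-Sum}

Call $b$ a {\em Jensen point} of $(s;z)$ if $\phi(b)\le\sum_js_j\phi(z_j)$ for all continuous convex $\phi$. This notion goes back to \'Emery and Mokobodzki \cite{emery}. Unlike barycenters, Jensen points compose. By \eqref{eq:jensen} and induction, the point $z_i(t)$ in Theorem \ref{thm:consensus} is a Jensen point of $z(t')$ with weights given by the $i$th row of $\Phi(t,t')$.

For barycenters, the next inequality holds with $K=1$ and is the classical variance inequality \cite{sturm}.

\begin{lemma}\label{lem:var}
Let $K=6\ln n$, and let $b$ be a Jensen point of $(s;z_1,\ldots,z_n)$. Then, for every $p\in\X$,
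\[
d^2(b,p)+\frac1K\sum_js_jd^2(b,z_j)\le\sum_js_jd^2(z_j,p).
\]
\end{lemma}

{\em Proof of Lemma \ref{lem:var}:}
We construct a convex test function, using Nemirovski's device of replacing $\ell_\infty$ by $\ell_q$ (see \cite{dumbgen}). Let $q=\max\{2,2\ln n\}$, so that $(q-1)n^{2/q}\le K$. For $q\ge2$ and $g,h\in\R^n$ one has \cite{bcl}
\begin{equation}\label{eq:bcl}
\tfrac12\|g+h\|_q^2+\tfrac12\|g-h\|_q^2\le\|g\|_q^2+(q-1)\|h\|_q^2.
\end{equation}
For $a\in\R^n$, put $\Psi(a)=\min\{\|g\|_q^2:g\ge a\}$, with the inequality taken entrywise. This is the squared norm of the positive part of $a$, so it is continuous and nondecreasing in each entry. Apply \eqref{eq:bcl} with $g$ the minimizer for $(a+a')/2$ and $h=(a-a')/2$. Since $g+h\ge a$ and $g-h\ge a'$,
\[
\tfrac12\Psi(a)+\tfrac12\Psi(a')\le\Psi\Big(\frac{a+a'}2\Big)+\frac{q-1}4\|a-a'\|_q^2.
\]
Now define $a(x)\in\R^n$ by $a_j(x)=d(b,z_j)-d(x,z_j)$. Each entry is concave and $1$-Lipschitz. Hence the midpoint $m$ of $x,x'$ satisfies
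\[
\tfrac12\Psi(a(x))+\tfrac12\Psi(a(x'))\le\Psi(a(m))+\tfrac K4d^2(x,x').
\]
Together with \eqref{eq:cat}, this shows that the continuous function
\[
\phi(x)=Kd^2(x,p)-\Psi(a(x))
\]
is midpoint convex, and therefore convex. We have $\Psi(a(b))=0$ and $\Psi(a(z_j))\ge d^2(b,z_j)$. The inequality $\phi(b)\le\sum_js_j\phi(z_j)$ now gives the lemma.
\hfill$\qed$

\vspace{.05in}

{\em Proof of Theorem \ref{thm:consensus}:}
Write $P=\Phi(t,t')$, $\omega=\omega(P)$, $z=z(t')$, and $z'=z(t)$. Fix $p$, and put $r=\max_jd(z_j,p)$ and $e_i=\sum_jP_{ij}d^2(z_i',z_j)$. Lemma \ref{lem:var} gives
\[
d^2(z_i',p)\le r^2-e_i/K,
\]
which settles the case $\omega=0$. Otherwise choose $k$ with $e_k$ smallest. Multiply $d^2(z_i',z_k')\le2d^2(z_i',z_j)+2d^2(z_k',z_j)$ by $\min\{P_{ij},P_{kj}\}$ and sum over $j$ to get
\[
\omega\,d^2(z_i',z_k')\le2e_i+2e_k\le4e_i.
\]
Let $p'$ lie a fraction $\lambda=\omega/(4K+\omega)$ of the way from $p$ to $z_k'$. For every $i$, convexity gives
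\[
d^2(z_i',p')\le(1-\lambda)\Big(r^2-\frac{e_i}K\Big)+\frac{4\lambda e_i}{\omega}=(1-\lambda)r^2.
\]
Taking the infimum over $p$ proves the inequality.

If consensus holds on $\R$, time splits into finite intervals on each of which $\omega\ge1/2$. Thus $\rad(z(t))\to0$. A closed ball containing $z(t)$ contains all later points, so by completeness they converge to a common limit.
\hfill$\qed$

\vspace{.05in}

In particular, an interval with $\omega\ge1/2$ multiplies the radius by at most
\begin{equation}\label{eq:mu}
\mu=1-\frac1{100\ln n}.
\end{equation}

\subsection{Subgradient-Push}

Let $r(t)=\rad(z(t))$ for the iterates of \eqref{eq:alg}.

\begin{lemma}\label{lem:dis}
Under the hypotheses of Theorem \ref{thm:upper},
\[
\sum_{t<T}\alpha(t)r(t)\le\frac{100\,G\tau\ln n}{\eta}\sum_{t<T}\alpha^2(t).
\]
\end{lemma}

{\em Proof of Lemma \ref{lem:dis}:}
Let $t'=\max\{0,t-\tau\}$. Compare \eqref{eq:alg} with the process that starts from $z(t')$, uses the same means, and takes no local steps. By \eqref{eq:nonexp} and \eqref{eq:step1}, round $l$ increases the largest distance between corresponding points by at most $\alpha(l)G/\eta$. The comparison process has radius at most $\mu r(t')$ at time $t$, by \eqref{eq:mu} or, if $t'=0$, because $r(0)=0$. Hence
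\[
r(t)\le\mu r(t')+\frac G\eta\sum_{l=t'}^{t-1}\alpha(l).
\]
Multiply by $\alpha(t)$, use that $\alpha$ is non-increasing, and sum over $t<T$. Each $t'>0$ occurs at most once and each $l$ at most $\tau$ times. Therefore
$(1-\mu)\sum_{t<T}\alpha(t)r(t)\le(G\tau/\eta)\sum_{t<T}\alpha^2(t)$.
\hfill$\qed$

\vspace{.05in}

The analysis in \cite{linliu} follows the $\pi(t)$-weighted average of the points. Here we follow the weighted average of their squared distances to $z^*$.

\vspace{.05in}

{\em Proof of Theorem \ref{thm:upper}:}
Let $U(t)=\sum_j\pi_j(t)d^2(z_j(t),z^*)$. By \eqref{eq:jensen} and \eqref{eq:aps},
\[
U(t+1)\le\sum_j\pi_j(t)d^2(z_j^+(t),z^*).
\]
Apply \eqref{eq:step2} with $\lambda=\alpha(t)/y_j(t)$. Since $\pi_j(t)\lambda=\alpha(t)/n$, all functions receive the same weight:
\begin{align*}
U(t+1)\le{}&U(t)+\zeta\alpha^2(t)G^2/\eta\\
&-\frac{2\alpha(t)}n\sum_j\big(f_j(z_j(t))-f_j(z^*)\big).
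\end{align*}
For any $i$ we have $f_j(z_j(t))\ge f_j(z_i(t))-2Gr(t)$. Summing over $t$ and using $U(0)\le R^2$ and Lemma \ref{lem:dis}, we obtain
\[
2\sum_{t<T}\alpha(t)\big(f(z_i(t))-f(z^*)\big)\le R^2+\Lambda G^2\sum_{t<T}\alpha^2(t).
\]
Inequality \eqref{eq:jensen} for $f$ completes the proof.
\hfill$\qed$

\vspace{.05in}

{\em Proof of Theorem \ref{thm:restart}:}
Consider the epoch starting at time $t$. Let $y$, $\pi$, and $\Phi=\Phi(t+L,t)$ refer to the process without restarts, and let $Q=W(t+L-1)\cdots W(t)$. Telescoping the definition of $S$ gives $\Phi_{ij}=Q_{ij}y_j(t)/y_i(t+L)$. In the same way, the fusion matrices of the restarted process have product $P_{ij}=Q_{ij}/\sum_kQ_{ik}$. So row $i$ of $P$ is the normalization of $(\Phi_{ij}/y_j(t))_j$.

By \eqref{eq:aps}, $\pi^\top(t)$ is a convex combination of the rows of $\Phi$. Hence $\sum_j|\Phi_{ij}-\pi_j(t)|\le2\cdot2^{-L/\tau}\le\eta/(2T)$, and
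\[
\sum_j|\Phi_{ij}/y_j(t)-1/n|\le1/(2T).
\]
Normalizing at most doubles this distance. Thus each row of $P$ is within $1/T$ of the uniform vector in $\ell_1$, and $\omega(P)\ge1-1/T\ge1/2$.

Index the epochs by $m$, with matrices $P(m)$ and starting radii $r_m$. Then $r_{m+1}\le\mu(r_m+\alpha G)$, so $r_m\le100\alpha G\ln n$. Define $\pi'(E)=\1/n$ and $\pi'(m)^\top=\pi'(m+1)^\top P(m)$. Each $\pi'(m)$ is within $1/T$ of uniform.

Repeat the preceding proof with weights $\pi'(m)$ and steps $\lambda=\alpha$. The function $f_j$ now has weight $\pi'_j(m)$ in place of $1/n$. All points stay within $R+E\alpha G$ of $z^*$, so
\[
f(\hat z_i)-f(z^*)\le\frac{R^2}{2\alpha E}+\frac{\alpha\Lambda'G^2}2+\frac{G(R+E\alpha G)}T.
\]
The first two terms sum to $GR\sqrt{\Lambda'/E}$. The last is at most $2GR/\sqrt E\le GR\sqrt{\Lambda'/E}$.
\hfill$\qed$

\vspace{.05in}

The next proof uses cones over expanders of large girth. These spaces come from the work of Gromov and Kondo on nonlinear spectral gaps \cite{kondo}.

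\vspace{.05in}

{\em Proof of Theorem \ref{thm:sharp}:}
For infinitely many $n$ there is a connected $6$-regular graph with girth $g=\Theta(\ln n)$ whose adjacency matrix $A$ has second eigenvalue at most $2\sqrt5$ \cite{lps}. Take $n$ large. Put $\gamma=6\ln n/\tau\le1/2$ and $W=(1-\gamma)I+\gamma A/6$. The eigenvalues of $W$ other than $1$ lie in $[0,1-\gamma/4]$. So each row of $W^\tau$ is within $\sqrt n\,e^{-\gamma\tau/4}=1/n$ of uniform in $\ell_1$, and Assumption \ref{as:net} holds.

Give each edge length $\ell=2\pi/g$, and let $\angle$ be the resulting distance truncated at $\pi$. Let $\X$ be the Euclidean cone over this metric graph, with apex $o$ and
\[
d^2\big((\rho,\xi),(\rho',\xi')\big)=\rho^2+\rho'^2-2\rho\rho'\cos\angle(\xi,\xi').
\]
Every cycle has length at least $2\pi$, so $\X$ is a Hadamard space \cite[Theorem II.3.14]{bh}.

Put $\delta=\gamma(1-\cos\ell)=\Theta(1/(\tau\ln n))$. Suppose each agent $j$ is at $(\rho,j)$. If $\xi$ is at a small distance $x$ from vertex $i$, then
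\[
\sum_jw_{ij}\cos\angle(\xi,j)=(1-\delta)\cos x-\tfrac23\gamma\sin\ell\sin x.
\]
This is largest at $x=0$. So $((1-\delta)\rho,i)$ is a local, and hence the global, minimizer of the convex function defining the barycenter of agent $i$. Each fusion step thus scales the configuration by $1-\delta$, which proves 1).

For 2), let $T\ge4/\delta$ and $\alpha_0=\sqrt{\delta/T}\le\delta/2$. If $\alpha\le\alpha_0$, give every agent the function $\lambda\,d(\cdot,(1,1))$ with $\lambda=1/(2\sqrt{\delta T})$. The iterates stay within $1/2$ of $o$, so the error is at least $\lambda/2$.

If $\alpha>\alpha_0$, let $f_j=d(\cdot,(1,j))$. Then $f$ has a minimizer in the unit ball about $o$, and agent $j$ is at $(\rho_t,j)$, where
\[
\rho_0=0,\qquad\rho_{t+1}=(1-\delta)\min\{1,\rho_t+\alpha\}.
\]
Monotonicity in $\alpha$ gives $\rho_t\ge(1-\delta)(1-(1-\delta)^t)\alpha_0/\delta$. So $\hat z_i=(\hat\rho,i)$ with $\hat\rho\ge c/\sqrt{\delta T}$.

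Balls in the graph grow by a factor of at least $5$ per hop up to radius $\lfloor(g-1)/2\rfloor$. Hence all but $n/25$ vertices $j$ have $\angle(i,j)\ge\pi-2\ell$. Since $f_j(\hat z_i)\ge1-\hat\rho\cos\angle(i,j)$, we get $f(\hat z_i)\ge1+\hat\rho/2=f(o)+\hat\rho/2$ for large $n$.
\hfill$\qed$

\subsection{Lower Bound}

The construction comes from the following picture. Alternating projections between two lines at angle $\epsilon$ need about $1/\epsilon^2$ steps to approach their intersection. We add two dimensions in which the space branches about that many times along the way. The two sets of agents take turns in knowing the correct branch.

Fix integers $k\ge3$ and $M\ge10^9$ with $M\ge1400k^2\ln M$. Put
\[
\sigma=4\ln M,\qquad\rho=4k\sigma,\qquad\epsilon=1/(2\sqrt k),
\]
so that
\begin{equation}\label{eq:lag}
\rho(1-\cos\epsilon)\le\sigma/2.
\end{equation}
Let $a,b\in\R^2$ be unit vectors at angle $\epsilon$. For $x\in\R^2$ write $u=a^\top x$ and $v=b^\top x$. Let $\X$ be $\R^4$, with coordinates $(x,\theta,\psi)$ and Riemannian metric
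\[
\|dx\|_2^2+e^{2u}d\theta^2+e^{2v}d\psi^2.
\]
Translations of $\theta$ and $\psi$ are isometries, and so are translations of $x$ combined with the matching rescalings of $\theta$ and $\psi$. So $\X$ is homogeneous and therefore complete. By the warped product formulas \cite{bishop}, its curvature operator has eigenvalues $-1$, $-1$, and $-\cos\epsilon$ on $a\wedge\partial_\theta$, $b\wedge\partial_\psi$, and $\partial_\theta\wedge\partial_\psi$, and it vanishes on their orthogonal complement. Thus $\X$ is a Hadamard manifold with curvature in $[-1,0]$.

The signed distances from $x$ to the lines $\R a$ and $\R b$ are
\[
h=\frac{u\cos\epsilon-v}{\sin\epsilon},\qquad h'=\frac{v\cos\epsilon-u}{\sin\epsilon}.
\]
Both are $1$-Lipschitz on $\X$. Exchanging $(u,\theta,h)$ with $(v,\psi,h')$ is an isometry.

\begin{lemma}\label{lem:convex}
For all $\xi\in\R$ and $r>0$, the function
\[
H_\xi=h+\sin\epsilon\,\ln\big(1+e^{2v}(\psi-\xi)^2\big)
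\]
is convex on $\X$. The sets $\{h\ge0\}$ and
\[
O(\xi,r)=\{(\theta-\xi)^2+e^{-2u}\ge r^2\}
\]
are convex.
\end{lemma}

{\em Proof of Lemma \ref{lem:convex}:}
Along a geodesic put $P=e^u\dot\theta$ and $Q=e^v\dot\psi$. The geodesic equations are
\[
\ddot x=P^2a+Q^2b,\qquad\dot P=-\dot uP,\qquad\dot Q=-\dot vQ.
\]
Hence $\ddot u\ge P^2$, $\ddot v\ge Q^2$, and $\ddot h=-Q^2\sin\epsilon$. In particular $h$ is concave.

For $Y=e^v(\psi-\xi)$ we have $\dot Y=\dot vY+Q$ and $\ddot Y=(\ddot v+\dot v^2)Y$. Therefore
\begin{align*}
\frac{\ddot H_\xi}{\sin\epsilon}
&\ge-Q^2+\frac{2(Q^2+\dot v^2)Y^2}{1+Y^2}+\frac{2(1-Y^2)\dot Y^2}{(1+Y^2)^2}\\
&=\frac{\big(2\dot vY+(1-Y^2)Q\big)^2}{(1+Y^2)^2}\ge0.
\end{align*}

Finally, $O(\xi,r)=\{q\le0\}$ for $q=e^u(r^2-(\theta-\xi)^2)-e^{-u}$, and
\[
\ddot q=(\ddot u+\dot u^2)q+2e^{-u}(\ddot u-P^2).
\]
If a geodesic left this set and returned, $q$ would be positive and convex on an interval at whose ends it vanishes. This is impossible.
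\hfill$\qed$

\vspace{.05in}

Let $p_1,\ldots,p_k$ be maps from $\{0,\ldots,M-1\}$ to itself. Define the pointers $c_0=0$ and $c_j=p_j(c_{j-1})$. Let $o=(-\rho a,0,0)$.

\begin{lemma}\label{lem:code}
There are closed convex sets $A_1,A_2\subset\X$, with $A_1$ depending only on the maps of odd index and $A_2$ only on those of even index, such that:
\begin{itemize}
\item[1)] $A_1\cap A_2$ contains a point within distance $2\rho$ of $o$.
\item[2)] A fixed function on $\X$, independent of the maps, takes the value $c_k$ at every $z$ with
\[
d(z,A_1)+d(z,A_2)\le\epsilon\rho/100.
\]
\end{itemize}
\end{lemma}

{\em Proof of Lemma \ref{lem:code}:}
The odd pointers will be digits of $\psi$ and the even ones digits of $\theta$. For $1\le j\le k$ put
\[
u_j=j\sigma-\rho,\qquad\delta_j=16e^{-u_j},
\]
so that $\delta_j=M^4\delta_{j+1}$. For real $\xi$, let $[\xi]_j$ be the integer nearest to $\xi/\delta_j$, with ties rounded up, reduced modulo $M$.

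Call $\xi=\sum_{j=1}^ke_j\delta_j$, with $e_j\in\{0,\ldots,M-1\}$, a {\em codeword}. Then $\xi/\delta_j$ is within $1/8$ of an integer congruent to $e_j$. Consequently
\begin{equation}\label{eq:digits}
|\xi'-\xi|\le\delta_k/4\ \Longrightarrow\ [\xi']_j=e_j\ \text{ for all }j.
\end{equation}

{\em The sets.} Let $I$ be the set of even $j$ with $2\le j<k$. Let $\Omega$ be the intersection of $\{h\ge0\}$ with all the sets $O(\xi,\delta_j/4)$, for $j\in I$ and $\xi\in\delta_j(\Z+\frac12)$. By Lemma \ref{lem:convex}, $\Omega$ is closed and convex.

If $j\in I$ and $u>u_j-\ln4$, then $e^{-u}<\delta_j/4$. At such a point of $\Omega$, the ratio $\theta/\delta_j$ cannot be a half-integer. Hence $[\theta]_j$ is locally constant on $\Omega\cap\{u>u_j-\ln4\}$.

For $j\in I\cup\{0\}$ define
\begin{align*}
\xi_j(\theta)&=c_1\delta_1+\sum_{i\in I,\,i\le j}p_{i+1}([\theta]_i)\,\delta_{i+1},\\
F_j&=H_{\xi_j(\theta)}+\frac1{k\rho}\sum_{i\in I,\,i\le j}(u-u_i).
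\end{align*}
The function $F_0$ is convex. For $j\in I$, near each point of $\Omega\cap\{u\ge u_j-1\}$, the function $F_j$ agrees on $\Omega$ with a convex function, because $\xi_j$ is locally constant and $u$ is convex.

We glue these functions along the slabs $|u-u_j|\le1$, $j\in I$. On such a slab, $h\ge0$ and \eqref{eq:lag} give $v\le u\cos\epsilon\le u_j+1+\sigma/2$. Since $Y\mapsto\ln(1+Y^2)$ is $1$-Lipschitz,
\[
\Big|F_j-F_{j-2}-\frac{u-u_j}{k\rho}\Big|\le e^vM\delta_{j+1}\le\frac{16e}M<\frac1{2k\rho}.
\]
So within the slab, $F_j>F_{j-2}$ when $u\ge u_j+\frac12$, and $F_j<F_{j-2}$ when $u\le u_j-\frac12$.

Define $F$ on $\Omega$ as $\max\{F_{j-2},F_j\}$ on the $j$th slab. Off the slabs let $F=F_j$, where $j$ is the largest element of $I$ with $u_j<u$, or $j=0$ if there is none. By the preceding comparison, $F$ is locally a maximum of at most two smooth convex functions. It is therefore continuous and convex on $\Omega$. Set
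\[
A_1=\{z\in\Omega:F(z)\le1\}.
\]
The set $A_2$ is defined in the same way after exchanging $(u,\theta,h)$ with $(v,\psi,h')$. For it, $I$ consists of the odd $j$ with $1\le j<k$, the initial index $0$ is replaced by $-1$, and the term $c_1\delta_1$ is omitted.

{\em Part 1).} Let $\theta^*$ and $\psi^*$ be the sums of $c_j\delta_j$ over the even and the odd $j\in\{1,\ldots,k\}$, respectively, and put $z^*=(0,\theta^*,\psi^*)$. Since $\theta^*$ is a codeword, it is at distance more than $\delta_j/4$ from $\delta_j(\Z+\frac12)$. So $z^*\in\Omega$.

Let $m=\max I$. At $z^*$ we have $u=v=h=0$, $F=F_m$, and $\xi_m(\theta^*)=\psi^*$. Hence $F(z^*)=\sum_{i\in I}|u_i|/(k\rho)\le1$, so $z^*\in A_1$. Likewise $z^*\in A_2$.

At $o$, both $u$ and $v$ are at most $-\rho+\sigma/2$, and $\theta^*,\psi^*\le2M\delta_1$. Moving from $o$ to $(-\rho a,\theta^*,\psi^*)$ therefore takes length at most $64/M$. Moving on to $z^*$ takes length $\rho$.

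{\em Part 2).} Put $d_0=\epsilon\rho/100\ge2$. Let $z_1$ and $z_2$ be the points of $A_1$ and $A_2$ nearest to $z$. They lie in the closed ball of radius $d_0$ about $z$.

On $\Omega$ we have $F\ge h-1$, so $0\le h(z_1)\le2$. Similarly $0\le h'(z_2)\le2$. Thus $|h|,|h'|\le3d_0$ throughout the ball. The identities
\[
-u\sin\epsilon=h\cos\epsilon+h',\qquad-v\sin\epsilon=h+h'\cos\epsilon
\]
then give $|u|,|v|\le12d_0/\epsilon\le\rho/8$ there. Consequently $\theta$ and $\psi$ each vary by at most $2d_0e^{\rho/8}\le e^{\rho/2}$ on the ball.

Since $u_k=-3\rho/4$, we have $F=F_m\ge H_{\xi_m(\theta)}$ at $z_1$. From $F(z_1)\le1$, $h(z_1)\ge0$, and $\sin\epsilon\ge\epsilon/2$ we obtain
\[
|\psi(z_1)-\xi_m(\theta(z_1))|\le e^{\rho/8+1/\epsilon}\le e^{\rho/2}.
\]
Now $2e^{\rho/2}<4e^{3\rho/4}=\delta_k/4$. So the $\psi$-coordinates of $z,z_1,z_2$ are all within $\delta_k/4$ of the codeword $\xi_m(\theta(z_1))$. The symmetric statement holds for their $\theta$-coordinates.

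By \eqref{eq:digits}, the three points have the same digits. These satisfy $[\psi]_1=c_1$ and, for $1\le j<k$,
\begin{align*}
[\theta]_{j+1}&=p_{j+1}([\psi]_j)\quad(j\text{ odd}),\\
[\psi]_{j+1}&=p_{j+1}([\theta]_j)\quad(j\text{ even}).
\end{align*}
By induction, $c_k$ equals $[\psi(z)]_k$ for odd $k$ and $[\theta(z)]_k$ for even $k$.
\hfill$\qed$

\vspace{.05in}

The last ingredient is the standard round elimination argument for pointer chasing \cite{nw}. We prove the version needed here.

\begin{lemma}\label{lem:pointer}
Let $p_1,\ldots,p_k$ be independent uniformly random maps. Alice holds those of odd index and Bob those of even index. They run a deterministic protocol with $k-1$ rounds of simultaneous messages, of fixed lengths totaling $D$ bits. Then any function of the messages equals $c_k$ with probability at most
\[
\frac1M+k\sqrt{\frac{D+k\ln M}{2M}}.
\]
\end{lemma}

{\em Proof of Lemma \ref{lem:pointer}:}
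Let $\Pi_j$ consist of the messages of the first $j$ rounds together with $c_1,\ldots,c_j$. Fixing $\Pi_j$ imposes separate conditions on the two inputs, so they are conditionally independent given $\Pi_j$. Let $\beta_j$ be the expected total variation distance between the law of $c_{j+1}$ given $\Pi_j$ and the uniform law. Then $\beta_0=0$.

Let $1\le j<k$, and suppose that Alice holds $p_{j+1}$; the other case is symmetric. Let $Z$ consist of $\Pi_{j-1}$ and her message in round $j$. For each argument $l$, let $\Delta(l)\in[0,1]$ be the distance from uniform of the law of $p_{j+1}(l)$ given $Z$.

Given $\Pi_{j-1}$, the pointer $c_j$ and Bob's message in round $j$ are independent of Alice's input. Therefore
\[
\beta_j=\mathbb E\,\Delta(c_j)\le\beta_{j-1}+\frac1M\sum_l\mathbb E\,\Delta(l).
\]
The values $p_{j+1}(l)$ are independent. So their mutual informations with $Z$ sum to at most the entropy of $Z$, which is at most $D+k\ln M$ nats. By the Pinsker and Cauchy--Schwarz inequalities, the last term above is at most $\sqrt{(D+k\ln M)/(2M)}$. Finally, a guess based on $\Pi_{k-1}$ succeeds with probability at most $1/M+\beta_{k-1}$.
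\hfill$\qed$

\vspace{.05in}

{\em Proof of Theorem \ref{thm:lower}:}
Take $k=N+2\le3T$ and $M=(100nTB)^4$, which meet the conditions on $k$ and $M$. By rescaling the metric and the functions, we may assume that $R=2\rho$ and $G=1$. The curvature bound follows from $2\rho=32k\ln M$.

Choose the maps at random. Give the agents of $\V_1$ the function $d(\cdot,A_1)$, those of $\V_2$ the function $d(\cdot,A_2)$, and the others the zero function. By Lemma \ref{lem:code}, Assumption \ref{as:f} holds and $f(z^*)=0$.

Fix the random bits of the algorithm. Alice and Bob can simulate it with one exchange per phase. Suppose both know all strings sent in earlier phases. Alice computes the strings that $\V_1$ sends in the current phase, since they cannot depend on what $\V_2$ sends in that phase. Bob does the same for $\V_2$. After exchanging these strings, both can reconstruct those of the remaining agents.

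After $N$ exchanges, one of the two can compute $\hat z_i$. In one more round that player announces the value at $\hat z_i$ of the function in Lemma \ref{lem:code}. This is a protocol with $k-1$ rounds and $D\le n^2TB+\lceil\log_2M\rceil$. By Lemma \ref{lem:pointer} and the choice of $M$, the announced value equals $c_k$ with probability less than $1/2$.

Averaging over the random bits, we find fixed maps for which the announced value is wrong with probability at least $1/2$. Whenever it is wrong, Lemma \ref{lem:code} gives
\[
f(\hat z_i)\ge\frac{d(\hat z_i,A_1)+d(\hat z_i,A_2)}3>\frac{\epsilon\rho}{300}=\frac R{1200\sqrt k}.
\]
Since $k\le3N$, the theorem follows.
\hfill$\qed$

\vspace{.05in}

{\em Proof of Theorem \ref{thm:main}:}
Part 1) is Theorem \ref{thm:upper} with $\zeta=1$, because $1+400\tau\ln n\le21^2\tau\ln n$.

For part 2), let $W(t)=\frac1n\1\1^\top$ when $\tau$ divides $t+1$, and let $W(t)$ be the identity otherwise. This sequence is uniformly strongly connected and satisfies Assumption \ref{as:net} with $\eta=1$. Its first $T$ rounds split into $\lceil T/\tau\rceil\le2T/\tau$ phases, so Theorem \ref{thm:lower} applies.
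\hfill$\qed$

\section{Conclusion}

The absolute probability sequence of push-sum allows subgradient-push to be run and analyzed without linear structure. Over Hadamard spaces and networks with halving time $\tau$, the minimax error is $GR\sqrt{\tau/T}$ up to logarithmic factors. Subgradient-push with proximal steps attains it, directly when $\eta$ is bounded below and with restarts in general. The $O(1/T)$ communication rate of Euclidean primal-dual methods therefore has no curvature-free counterpart.

Two questions remain open. The lower bound uses a curvature scale $\kappa R$ slightly larger than the number of phases, and the transition to the Euclidean rate for smaller $\kappa R$ is not determined here. The example showing that the factor $\ln n$ is necessary is a singular space, and we do not know whether this factor can occur on Hadamard manifolds.

\end{document}
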